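\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\phi}{\varphi}

\title[Hyperbolic extended formulations]{Maximum Circuit Size of Hyperbolic
Extended Formulations of Families of Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We measure an extended formulation over a hyperbolicity cone by the size of
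arithmetic circuits for its hyperbolic polynomial and its affine maps. The
circuits may use arbitrary real constants, and the degree may be exponential in
the size. We prove a lower bound on the maximum size needed in a bounded family
of well-separated polytopes. Up to logarithmic terms and a factor of at most the
dimension, it is linear in the logarithm of the cardinality of the family.

It follows that almost every 0/1-polytope in $\R^d$ requires size
$\Omega(2^d/d)$. This order is attained, for every 0/1-polytope, by a linear
formulation with coefficients $0,\pm1$. If one only asks for a relaxation in the
unit cube that keeps the excluded 0/1-points at distance $2^{-b}$, where
$d\le b\le 2^{d/2}$, the optimal order is $2^d/b$.
\end{abstract}

\maketitle

\section{Introduction}

A homogeneous real polynomial $h$ of positive degree on $\R^N$ is
\emph{hyperbolic} with respect to $e\in\R^N$ if $h(e)\ne0$ and, for every
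$w\in\R^N$, all roots of $t\mapsto h(w-te)$ are real. These roots are the
\emph{eigenvalues} of $w$. The vectors with non-negative eigenvalues form the
\emph{hyperbolicity cone} $K$. A \emph{hyperbolic extended formulation} of a set
$P\subseteq\R^d$ is a representation
\begin{equation}\label{eqRep}
  P=\{\phi(x) : x\in\R^n,\ M(x)\in K\}
\end{equation}
with $n\ge1$ and affine maps $M:\R^n\to\R^N$ and $\phi:\R^n\to\R^d$. Linear
formulations arise when $h$ is the product of the coordinates, and semidefinite
ones when $h$ is the determinant of a symmetric matrix. The general case is not
a mere reformulation of these. Some hyperbolicity cones need exponentially large
linear matrix inequalities (LMIs) \cite{RRSW}, and a recent preprint
\cite{OpenAI} shows that some have no semidefinite lift at all.

We are interested in the amount of data in \eqref{eqRep}. A \emph{circuit} is a
sequence of polynomials, called gates, that starts with all the variables. Each
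further gate is one of the following:
\begin{itemize}
\item a real constant;
\item the sum or the product of two earlier gates;
\item the determinant of a matrix whose positions hold zeros or earlier gates,
with at least one gate in each row.
\end{itemize}
A determinant costs the number of positions that hold a gate, and every other
gate costs $1$. The \emph{size} of \eqref{eqRep} is $d$ plus the least total
cost of two circuits, one containing $h$ and the other containing the components
of $M$ and $\phi$.

A linear or semidefinite formulation with $\nu$ non-zero coefficients has size
$O(\nu+d)$, whatever its block structure. Circuits can also describe
exponentially many constraints at once. For example, let $T_q$ be the Chebyshev
polynomial of degree $q=2^j\ge4$ and put $r^2=w_1^2+w_2^2$. The form
$r^q\bigl(T_q(w_0/r)-T_q(w_1/r)\bigr)$ is computed with $O(j)$ gates by the
doubling formula, and its cone is the cone over a regular $q$-gon. In general, a
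formulation of size $s$ has degree at most $2^s$. We impose no other restriction
on the degree, and none on the constants.

Counting bounds for extended formulations go back to Rothvo{\ss}
\cite{Rothvoss}. They were developed further by Fiorini, Rothvo{\ss} \& Tiwary
\cite{FRT} and by Bri\"et, Dadush \& Pokutta \cite{BDP}. Averkov, Kaibel \&
Weltge \cite{AKW} unified them as follows. Let $\cP$ be a finite family of at
least two polytopes of positive dimension in the ball $\rho\ball^d$, with
pairwise Hausdorff distances at least $\Delta$. If each member has a formulation
with $\ell$ LMIs of order $m$, then
\begin{equation}\label{eqAKW}
 \ell^2m^4\ge\frac{\log|\cP|}{8d\,(1+\log(2\rho/\Delta)+\log\log|\cP|)}.
\end{equation}
For 0/1-polytopes this gives $2^{d/2}$ linear inequalities, or an LMI of order
$2^{d/4}$, up to polynomial factors. The same paper shows that $9\cdot2^d/d$
inequalities suffice for $d\ge4$.

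The left side of \eqref{eqAKW} is the number of coefficients of a dense system.
Our main result replaces it by the size and admits all hyperbolicity cones. We
write $\val(P,u):=\max_{x\in P}\ip ux$.

\begin{thm}\label{thmMain}
There is an absolute constant $c_0>0$ with the following property. Let $\cP$ be
a family of non-empty compact convex subsets of $\rho\ball^d$ with
$2\le|\cP|<\infty$, each having a hyperbolic extended formulation of size at
most $s$. Let $\Delta>0$, and let $U$ be a finite set of unit vectors such that
any two distinct $P,P'\in\cP$ satisfy $|\val(P,u)-\val(P',u)|\ge\Delta$ for some
$u\in U$. Then
\begin{equation}\label{eqMain}
  s\ge\frac{c_0\log|\cP|}{1+\log|U|+\log(2\rho/\Delta)+\log\log|\cP|}.
\end{equation}
If instead we only assume pairwise Hausdorff distances at least $\Delta$, then
\begin{equation}\label{eqMainH}
  s\ge\frac{c_0\log|\cP|}{d\,(1+\log(2\rho/\Delta))+\log\log|\cP|}.
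\end{equation}
\end{thm}

A formulation of a polytope with $\ell$ LMIs of order $m$ can be chosen with
$n\le\ell m^2$ \cite[Thm.~5, Lem.~6]{AKW}. Hence \eqref{eqMainH} contains
\eqref{eqAKW}, up to the constant, whenever $d\le\ell m^2$.

For 0/1-polytopes, Theorem~\ref{thmMain} is optimal up to a constant factor, and
so is its dependence on $\Delta$. Let $V\subseteq\{0,1\}^d$ be non-empty. We
call a compact convex set $P$ with $V\subseteq P\subseteq[0,1]^d$ a
\emph{$b$-relaxation} of $V$ if every point of $\{0,1\}^d\setminus V$ has
$\ell_1$-distance at least $2^{-b}$ from $P$. Below, \emph{almost all} means all
but a fraction $2^{-2^{d-1}}$ of the subsets of $\{0,1\}^d$.

\begin{thm}\label{thmZeroOne}
Let $d\ge6$.
\begin{enumerate}[(a)]
\item For almost all $V$, every hyperbolic extended formulation of $\conv(V)$
has size $\Omega(2^d/d)$. For every non-empty $V$, there is a linear one of size
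$O(2^d/d)$ with coefficients $0,\pm1$.
\item Let $d\le b\le2^{d/2}$. For almost all $V$, every hyperbolic extended
formulation of a $b$-relaxation of $V$ has size $\Omega(2^d/b)$. Every non-empty
$V$ has a $b$-relaxation with a linear formulation of size $O(2^d/b)$.
\end{enumerate}
The implied constants are absolute.
\end{thm}

Thus, once all data are counted, the gap in \cite{AKW} closes at its upper end.
We stress that this concerns size. We do not improve the exponents $d/2$ and
$d/4$ for the number of inequalities and the order of an LMI.

As far as we know, no lower bound on size beyond order $2^{d/2}$ has been
published, even for linear formulations with real coefficients. The other
general counting method is that of Hrube\v{s} \cite{Hrubes}, which uses
quantifier elimination and gives bounds $2^{\Omega(d)}$ in many models; see also
Black, Hertrich, Kober \& Loho \cite{BHKL}. Hrube\v{s} \& Talebanfard \cite{HT}
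showed that lifts of polytopes with prescribed 0/1-points need between
$2^{d/3-o(d)}$ and $O(2^{d/2})$ inequalities in the worst case. These lower
bounds use only the set $P\cap\{0,1\}^d$. The case $b=2^{d/2}$ of
Theorem~\ref{thmZeroOne}(b) shows that no argument of this kind can give a bound
on size beyond $O(2^{d/2})$.

Like \cite{AKW}, we begin by putting the lift in a rounded position. A general
change of coordinates costs $n^2$ parameters, which is too many. In
Section~\ref{secNormal} we show that the John ellipsoid can be replaced by the
Hessian of a power sum of eigenvalues at a single point, which costs $O(n)$
parameters. The second step of \cite{AKW}, a perturbation estimate for matrices,
has no counterpart here, since the cone varies and its degree is exponential. In
Section~\ref{secProof} we instead test membership in the polar of the lift by a
polynomial in the parameters. Its degree is polynomial in the \emph{logarithm}
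of the degree of $h$. Section~\ref{secAppl} derives the lower bounds for
0/1-polytopes and for integral polygons, and Section~\ref{secUpper} contains the
constructions.

\subsubsection*{Notation}
We write $[n]=\{1,\dots,n\}$, $\log$ for the binary and $\ln$ for the natural
logarithm. The symbols $\|\cdot\|$ and $\ball^n$ denote the Euclidean norm and
unit ball, and $o$ is the origin. We use $\dist$ both for the Hausdorff distance
of two sets and for the distance from a point to a set. The form $\ip\cdot\cdot$
is extended bilinearly to $\C^n$. A convex body is compact and has non-empty
interior.

\section{Normalization of extended formulations}\label{secNormal}

We use two known facts about a hyperbolic polynomial.
\begin{enumerate}
\item[(H1)] The cone $K$ is closed and convex, and its interior consists of the
vectors with positive eigenvalues. The polynomial is hyperbolic with respect to
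every interior point of $K$, with the same cone \cite{Garding,Renegar}.
\item[(H2)] A symmetric convex function of the eigenvalues of $w$ is a convex
function of $w$ \cite{BGLS}.
\end{enumerate}
In this section and the next we fix a positive integer $s$ and put
\[
  S:=8s,\qquad k:=2^S,\qquad R:=4S^5 .
\]
We say that a polynomial $f$ of degree at most $k$ \emph{defines} a convex body
$Q\subseteq\R^n$ if the form $g(x_0,x):=x_0^kf(x/x_0)$ is hyperbolic with cone
$\{t(1,x):t\ge0,\ x\in Q\}$.

\begin{lem}\label{lemCompact}
Let $P$ be a non-empty compact set with a formulation \eqref{eqRep} of size at
most $s$, and let $\delta>0$. Then there is a convex body $Q\subseteq\R^n$,
defined by a polynomial $f$, such that $\dist(P,\phi(Q))\le\delta$. Moreover,
one circuit of cost at most $S$ contains $f$ and the components of $\phi$.
\end{lem}

\begin{proof}
Choose finitely many feasible points of \eqref{eqRep} whose images form a
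$\delta$-net of $P$, and choose $L$ such that they lie in $(-L,L)^n$. The
compact convex sets
\[
  Q_\eps:=\{x\in[-L,L]^n : M(x)+\eps e\in K\}
\]
decrease to $Q_0$ as $\eps\downarrow0$. So $Q:=Q_\eps$ satisfies
$\dist(P,\phi(Q))\le\delta$ for small $\eps>0$. Let $x^*$ be one of the chosen
points. Then $M(x^*)+\eps e$ is interior to $K$, and $x^*$ is interior to $Q$.
Put
\[
  f(x):=h(M(x)+\eps e)\prod_{i=1}^n(L^2-x_i^2).
\]
Its degree is at most $2^s+2s\le k$. Let $A$ be the linear map with
$A(1,x)=M(x)+\eps e$. The form $g$ is the product of $h\circ A$, the linear
forms $Lx_0\pm x_i$ and a power of $x_0$. By (H1), each factor is hyperbolic
with respect to $(1,x^*)$. The cone of the product is the intersection of the
cones of the factors, which is the cone over $\{1\}\times Q$. Joining the two
given circuits and forming $f$ takes at most $2N+4n+2\le6s$ more gates.
\end{proof}

Let $f$ define $Q$ and let $c$ be an interior point of $Q$. For $y\in\C^n$ we
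define the multiset $\lambda_1(y),\dots,\lambda_k(y)$ and its \emph{power sums
at $c$} by
\begin{equation}\label{eqEigen}
  f(c+ty)=f(c)\prod_{j=1}^k(1-t\lambda_j(y)),\qquad
  \pi_m(y):=\sum_{j=1}^k\lambda_j(y)^m .
\end{equation}
Multiplying $y$ by a complex scalar multiplies all $\lambda_j(y)$ by it. By
Newton's identities, $\pi_m$ is a real form of degree $m$.

\begin{lem}\label{lemEigen}
For $y,\xi\in\R^n$ the following hold.
\begin{enumerate}[(a)]
\item The $\lambda_j(y)$ are real, and their maximum $\lmax(y)$ is the gauge
function of $Q-c$.
\item The function $\pi_S^{1/S}$ is a norm on $\R^n$.
\item $\operatorname{Re}\lambda_j(y+\ii\xi)\le\lmax(y)$ for all $j$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eqEigen}, $g(t(1,c)+(0,y))=f(c)\prod_j(t-\lambda_j(y))$. Thus the
$\lambda_j(y)$ are the eigenvalues of $(0,-y)$ with respect to $(1,c)$, and they
are real by (H1). The eigenvalues of $(1,c+y)$ are $1-\lambda_j(y)$, so
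$c+y\in Q$ if and only if $\lmax(y)\le1$. Since $Q$ is bounded, $\lmax(y)>0$ for
$y\ne o$. This gives (a), and (b) follows from (H2) because $S$ is even.

Suppose that $\lambda=\lambda_j(y+\ii\xi)$ violates (c). Write
$\lambda(1,c)+(0,y+\ii\xi)=v+\ii w$ with real $v,w$, so that $g(v+\ii w)=0$. The
eigenvalues $\operatorname{Re}\lambda-\lambda_l(y)$ of $v$ are positive, so $g$
is hyperbolic with respect to $v$. But $t=\ii$ is a root of $t\mapsto g(w-tv)$,
a contradiction.
\end{proof}

The Hessian of $-\ln|f|$ at $c$ is the quadratic form $\pi_2$. It can misjudge
the shape of $Q$ by an exponential factor, because a constraint may be repeated
exponentially often. The power sum $\pi_S$ does much better.

\begin{lem}\label{lemEllipsoid}
Let $f$ define $Q\subseteq\R^n$, where $n\le S$. Then there are an interior
point $c$ of $Q$, a point $y_0\in\R^n$ and a number $\gamma>0$ with the
following property. The Hessian $H:=\nabla^2\pi_S(y_0)$ of the power sum at $c$
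is positive definite, and $E:=\{y: y^\top Hy\le\gamma\}$ satisfies
$E\subseteq Q-c\subseteq RE$.
\end{lem}

\begin{proof}
The assertion is affinely invariant. By John's theorem
\cite[Chap.~V, Thm.~2.4]{Barvinok}, we may assume
$\ball^n\subseteq Q-c\subseteq n\ball^n$. Lemma~\ref{lemEigen}(a), applied to
$\pm y$, gives $|\lambda_j(y)|\le\|y\|$ and $\lmax(y)\ge\|y\|/n$. As
$k^{1/S}=2$, we get
\[
  \|y\|/n\le\pi_S(y)^{1/S}\le2\|y\|.
\]
Let $y_0$ maximize $\|y\|$ subject to $\pi_S(y)\le1$. Then $\|y_0\|\le n$. The
polynomial $\pi_S(y)-(\|y\|/\|y_0\|)^S$ is non-negative and vanishes at $y_0$,
so its Hessian at $y_0$ is positive semidefinite. Hence every unit vector $v$
satisfies
\[
  v^\top Hv\ge S/\|y_0\|^2\ge S/n^2 .
\]

For an upper bound, consider $q(t):=\pi_S(y_0+tv/(2S))$. By
Lemma~\ref{lemEigen}(b), $0\le q\le(1+1/S)^S\le3$ on $[-1,1]$. Markov's
inequality says that differentiating a polynomial of degree at most $S$
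increases its maximum modulus on $[-1,1]$ by a factor of at most $S^2$. Thus
$v^\top Hv=4S^2q''(0)\le12S^6$.

Take $\gamma:=S/n^2$. The lower bound gives $E\subseteq\ball^n\subseteq Q-c$.
Every $y\in Q-c$ satisfies $y^\top Hy\le12S^6n^2=12S^5n^4\gamma\le R^2\gamma$.
\end{proof}

The next proof splits the gates of a circuit into homogeneous parts and treats
their constant terms as new variables. Both devices are standard in algebraic
complexity \cite{Strassen,Malod}.

\begin{thm}\label{thmNormal}
Let $\delta>0$, and let $\cP$ be a family of non-empty compact subsets of $\R^d$
with hyperbolic extended formulations of size at most $s$. Then $\cP$ can be
split into $S^{O(S)}$ groups, each with an associated dimension $n\le S$, as
follows. To every member $P$ of a group one can assign a convex body
$Q_P\subseteq\R^n$ with a defining polynomial, an affine map $\phi_P$ and a
vector $z_P\in\R^{4S}$ such that
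\begin{enumerate}[(a)]
\item $\ball^n\subseteq Q_P\subseteq R\ball^n$ and
$\dist(P,\phi_P(Q_P))\le\delta$;
\item each coefficient of $\phi_P$, and each coefficient of each power sum
$\pi_m$ at $o$, is the value at $z_P$ of a polynomial that is common to the
group. Its degree is at most $5S^4$ for $\phi_P$ and at most $5S^4m$ for
$\pi_m$.
\end{enumerate}
\end{thm}

\begin{proof}
Apply Lemma~\ref{lemCompact} to each $P$. Put two members in the same group if
their circuits, including the positions of $f$ and of the $d\le S$ components of
$\phi$, differ only in the values of the constants. Apart from these values, a
circuit is described by $O(S)$ integers of magnitude $O(S)$. So there are
$S^{O(S)}$ groups.

Fix a group and a member $P$, with gates $g_1,g_2,\dots$, and take $c,y_0,H,E$
from Lemma~\ref{lemEllipsoid}. Write
\[
  g_i(c+y)=\kappa_i+\sum_{m\ge1}g_i^{(m)}(y),
\]
where $g_i^{(m)}$ is a form of degree $m$. We claim that the coefficients of
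$g_i^{(m)}$ are polynomials in $\kappa=(\kappa_1,\kappa_2,\dots)$, common to the
group, of degree at most $iS(2m-1)$. This is clear for variables and constants.
Every other gate is a fixed polynomial of degree at most $S$ in earlier gates.
Each term of $g_i^{(m)}$ is therefore a product of at most $S$ entries of
$\kappa$ and of $j\ge1$ earlier homogeneous parts whose positive degrees sum to
$m$. By induction, its degree in $\kappa$ is at most
$S+(i-1)S(2m-j)\le iS(2m-1)$. This proves the claim.

Put $\alpha:=1/f(c)$. By \eqref{eqEigen}, the $m$-th elementary symmetric
function of the $\lambda_j(y)$ is $(-1)^m\alpha f^{(m)}(y)$. Its coefficients
have degree at most $2S^2m$ in $(\kappa,\alpha)$. By Newton's identities, the
same holds for $\pi_m$. So the entries of $H$ have degree at most $3S^3$ in
$(\kappa,\alpha,y_0)$.

For $i\in[n]$, let $w_i$ be the last column of the adjugate of the leading
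$i\times i$ block of $H$, extended by zeros; in particular, $w_1$ is the first
unit vector. The $i$-th entry of $w_i$ is non-zero, and the first $i-1$ entries
of $Hw_i$ vanish. Hence $w_1,\dots,w_n$ is an $H$-orthogonal basis. Choose
$\mu\in\R^n$ such that the matrix $W$ with columns $\mu_iw_i$ maps $\ball^n$
onto $E$. Let $z_P$ be $(\kappa,\alpha,y_0,\mu)$, padded with zeros. The entries
of $W$ have degree at most $3S^4$ in $z_P$.

Finally, put $Q_P:=W^{-1}(Q-c)$ and $\phi_P(y):=\phi(c+Wy)$. Then (a) holds. The
polynomial $f(c+Wy)$ defines $Q_P$, and its power sums at $o$ are $\pi_m(Wy)$.
Since $2S^2+3S^4\le5S^4$, (b) follows.
\end{proof}

\section{Proof of the main theorem}\label{secProof}

Let $n\le S$, and let $Q$ be a body with a defining polynomial and with
$\ball^n\subseteq Q\subseteq R\ball^n$. We use \eqref{eqEigen} with $c=o$. The
polar
\[
  Q^\circ:=\{a:\ip ay\le1\text{ for all }y\in Q\}\subseteq\ball^n
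\]
has support function $\lmax$, and $|\lambda_j(y)|\le\|y\|$ for real $y$. For
$\sigma>0$ and $a\in\R^n$, define
\[
  \omega(a):=\E\sum_{j=1}^k\cos\bigl(\sigma(\lambda_j(\xi)-\ip a\xi)\bigr),
\]
where $\xi$ is a standard Gaussian vector in $\R^n$.

For a system of linear inequalities $\ip{a_j}y\le1$, one has
$\omega(a)=\sum_j\exp(-\sigma^2\|a-a_j\|^2/2)$. So $\omega$ detects the
individual inequalities. For an LMI, $\omega$ is a smoothing of the trace of
Anderson's Weyl calculus \cite{Anderson}, and part (a) below adapts the
Paley--Wiener argument that locates its support. In general $\omega$ need not be
positive, but it still determines $Q^\circ$ approximately.

\begin{lem}\label{lemOmega}
Let $0<\eta\le1$ and $\sigma\ge9S^2/\eta^2$.
\begin{enumerate}[(a)]
\item For all $a\in\R^n$, one has
$|\omega(a)|\le k\exp(-\sigma^2\dist(a,Q^\circ)^2/2)$.
\item The set $X:=\{a\in3\ball^n:|\omega(a)|\ge\exp(-4\sigma)\}$ satisfies
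$Q^\circ\subseteq\conv(X)+\eta\ball^n$.
\end{enumerate}
\end{lem}

\begin{proof}
The function
\[
  F(y):=\exp\Bigl(\frac{\ip yy}{2\sigma^2}\Bigr)\sum_{j=1}^k\exp(\lambda_j(y))
\]
is entire on $\C^n$, because the sum equals the locally uniformly convergent
series $\sum_m\pi_m(y)/m!$. By Lemma~\ref{lemEigen}(c), real $y,\xi$ satisfy
\begin{equation}\label{eqGrowth}
  |F(y+\ii\xi)|\le k\exp\Bigl(\lmax(y)+\frac{\|y\|^2-\|\xi\|^2}{2\sigma^2}\Bigr).
\end{equation}
We claim that, for every $y\in\R^n$,
\begin{equation}\label{eqFourier}
  \omega(a)=(2\pi\sigma^2)^{-n/2}\int_{\R^n}F(y+\ii\xi)
  \exp(-\ip a{y+\ii\xi})\,d\xi .
\end{equation}
For $y=o$ this is the definition of $\omega$ after rescaling $\xi$, since the
sine terms cancel under $\xi\mapsto-\xi$. The decay in \eqref{eqGrowth} allows
us to shift the contour, one variable at a time, which gives the general case.

Combining \eqref{eqGrowth} and \eqref{eqFourier} yields
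\[
  |\omega(a)|\le k\exp\bigl(\lmax(y)-\ip ay+\|y\|^2/(2\sigma^2)\bigr).
\]
For $a\in Q^\circ$, take $y=o$. Otherwise, there is a unit vector $v$ with
$\ip av-\lmax(v)=\dist(a,Q^\circ)$, and we take $y=\sigma^2\dist(a,Q^\circ)v$.
This proves (a).

The set $X$ is compact. So for (b) it suffices to find, for each unit vector
$v$, a point $a\in X$ with $\ip av\ge\beta-\eta$, where $\beta:=\lmax(v)\ge0$.
Suppose that there is none. By (a), the function
$a\mapsto\omega(a)\exp(\ip ay)$ is integrable. Fourier inversion in
\eqref{eqFourier} therefore gives
\[
  F(y)=\Bigl(\frac{\sigma^2}{2\pi}\Bigr)^{n/2}\int_{\R^n}\omega(a)\exp(\ip ay)\,da .
\]
Since $F(\sigma v)\ge\exp(\sigma\beta)$, we obtain
\begin{equation}\label{eqOne}
  1\le\Bigl(\frac{\sigma^2}{2\pi}\Bigr)^{n/2}
  \int_{\R^n}|\omega(a)|\exp\bigl(\sigma(\ip av-\beta)\bigr)\,da .
\end{equation}
On $X$, the integrand is at most $k\exp(-\eta\sigma)$. On $3\ball^n\setminus X$,
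it is at most $\exp(-\sigma)$. As $3\ball^n$ has volume at most $6^n$, this ball
contributes at most $(3\sigma)^nk\exp(-\eta\sigma)$ to the right side.

For $\|a\|>3$ we have $\dist(a,Q^\circ)\ge\frac23\|a\|$. By (a) and
$\sigma\ge6$, the integrand is then at most
\[
  k\exp\bigl(-\tfrac29\sigma^2\|a\|^2+\sigma\|a\|\bigr)
  \le k\exp\bigl(-\tfrac16\sigma^2\|a\|^2\bigr)
  \le k\exp\bigl(-\sigma-\tfrac12\|a\|^2\bigr).
\]
This region contributes at most $\sigma^nk\exp(-\sigma)$. Altogether, the right
side of \eqref{eqOne} is at most
$(4\sigma)^nk\exp(-\eta\sigma)\le(8\sigma)^S\exp(-\eta\sigma)$. This is less
than $1$, because $S\ln(8\sigma)<3S\sqrt\sigma\le\eta\sigma$. We have reached a
contradiction.
\end{proof}

By Carath\'eodory's theorem, approximate membership in $Q^\circ$ is thus
witnessed by $n+1$ points at which $|\omega|$ is not too small. We turn these
witnesses into a single polynomial.

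\begin{lem}\label{lemTest}
Let $\cP$ be finite, and fix a group from Theorem~\ref{thmNormal}. Let
$0<\eta\le1$ and $\sigma:=9S^2/\eta^2+\ln|\cP|$. For every $a\in\R^n$ there is a
polynomial $G_a$ on $\R^{4S}$ of degree $O(\sigma^2S^6)$ such that every member
$P$ of the group satisfies $G_a(z_P)\ne0$ and
\[
  a\in Q_P^\circ\ \Longrightarrow\ G_a(z_P)>0,\qquad
  \dist(a,Q_P^\circ)\ge2\eta\ \Longrightarrow\ G_a(z_P)<0 .
\]
\end{lem}

\begin{proof}
Let $\omega_P$ and $X_P$ be the function and the set associated with $Q_P$. Put
$r:=\lceil72\sigma^2S\rceil$. Define $\widetilde\omega_P$ like $\omega_P$, but
keep only the terms of degree less than $2r$ in the cosine series. For
$x\in3\ball^n$ we have $|\lambda_j(\xi)-\ip x\xi|\le4\|\xi\|$. Moreover,
$\E\|\xi\|^{2r}=\prod_{i=0}^{r-1}(n+2i)\le n^r(2r-1)!!$. Hence
\[
  |\omega_P(x)-\widetilde\omega_P(x)|
  \le k\frac{(4\sigma)^{2r}\,\E\|\xi\|^{2r}}{(2r)!}
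  \le k\frac{(8\sigma^2n)^r}{r!}\le k\,3^{-r}\le k\exp(-\sigma^2),
\]
where we used $r!\ge(r/3)^r$. Since $2k\le\exp(\sigma)$,
Lemma~\ref{lemOmega}(a) and the definition of $X_P$ give, for $x\in3\ball^n$,
\begin{equation}\label{eqThree}
\begin{aligned}
 |\widetilde\omega_P(x)|&\le\exp(\sigma)&&\text{always},\\
 |\widetilde\omega_P(x)|&\le\exp(\sigma-\sigma^2\eta^2/2)
   &&\text{if }\dist(x,Q_P^\circ)\ge\eta,\\
 |\widetilde\omega_P(x)|&\ge\exp(-5\sigma)&&\text{if }x\in X_P .
\end{aligned}
\end{equation}

Expand the powers of $\lambda_j(\xi)-\ip x\xi$ by the binomial theorem. For
fixed $x$, this writes $\widetilde\omega_P(x)$ as a linear combination of the
coefficients of $\pi_0=k,\pi_1,\dots,\pi_{2r}$, with weights that do not depend
on $P$. By Theorem~\ref{thmNormal}(b), there is a polynomial $\Omega_x$ of
degree at most $10rS^4$ with $\Omega_x(z_P)=\widetilde\omega_P(x)$ for all $P$
in the group.

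Consider a member $P$ with $a\in Q_P^\circ$. By Lemma~\ref{lemOmega}(b) and
Carath\'eodory's theorem, there are points $x_{P,0},\dots,x_{P,n}\in X_P$ whose
convex hull is within distance $\eta$ of $a$. Summing over all such members, put
\[
  G:=\sum_{P\,:\,a\in Q_P^\circ}\ \prod_{i=0}^n\Omega_{x_{P,i}}^2 .
\]
The degree of $G$ is at most $20(n+1)rS^4=O(\sigma^2S^6)$. If $a\in Q_P^\circ$,
then the summand of $P$ and \eqref{eqThree} give
\[
  G(z_P)\ge\exp(-10\sigma(n+1)).
\]
Now let $\dist(a,Q_{P'}^\circ)\ge2\eta$. The distance to a convex set is a
convex function. So each summand involves a point $x_{P,i}$ at distance at least
$\eta$ from $Q_{P'}^\circ$, and \eqref{eqThree} gives
\[
  G(z_{P'})\le|\cP|\exp\bigl(2\sigma(n+1)-\sigma^2\eta^2\bigr).
\]
The second bound is strictly below the first, since $S\ge8$ implies
$\sigma^2\eta^2\ge9S^2\sigma>12\sigma(n+1)+\ln|\cP|$. We obtain $G_a$ by
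subtracting from $G$ a constant that lies strictly between the two bounds and
differs from all values $G(z_P)$.
\end{proof}

We also need Warren's theorem \cite{Warren}. It states that $J\ge p$ real
polynomials of degree at most $D\ge1$ in $p$ variables attain at most
$(11DJ/p)^p$ sign vectors in $\{+,-\}^J$. The weaker bound $(11DJ)^p$ holds for
all $J\ge1$.

\begin{proof}[Proof of Theorem~\ref{thmMain}]
We may assume that $s$ is an integer. Put $\eps:=\Delta/\rho$ and note that
$\eps\le2$. Apply Theorem~\ref{thmNormal} with $\delta=\Delta/4$, and fix a
group. For a member $P$ and $u\in U$, write
\[
  \psi_{P,u}(y):=\ip u{\phi_P(y)}/\rho=t_{P,u}+\ip{b_{P,u}}y .
\]
We have $|\psi_{P,u}|\le2$ on $Q_P\supseteq\ball^n$, so $|t_{P,u}|\le2$ and
$\|b_{P,u}\|\le2$. For distinct members $P,P'$, there is $u\in U$ with
\begin{equation}\label{eqSep}
  \Bigl|\max_{Q_P}\psi_{P,u}-\max_{Q_{P'}}\psi_{P',u}\Bigr|\ge\eps/2 .
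\end{equation}
Abbreviate $Y:=S\cdot(2/\eps)\cdot\log|\cP|\ge8$.

First we split the group into classes on which the projections nearly agree.
Choose a grid in $\R$ with spacing $\zeta:=\eps/(16SR)$ that avoids all
coefficients of all $\psi_{P,u}$. Put two members in the same class if, for
every $u$, each pair of corresponding coefficients lies in one interval of the
grid. By Theorem~\ref{thmNormal}(b), the class of $P$ is determined by the signs
at $z_P$ of $O(S|U|/\zeta)$ polynomials of degree at most $5S^4$. By Warren's
theorem, there are at most $(Y|U|)^{O(S)}$ classes.

Next we bound the cardinality of a class. Fix a member $P_0$ and write
$b_u:=b_{P_0,u}$. For every $P$ in the class, we have
$|\psi_{P,u}-\psi_{P_0,u}|\le\zeta(1+\sqrt nR)\le\eps/8$ on $R\ball^n$. Let
$P\ne P'$ be in the class. By \eqref{eqSep}, after possibly exchanging $P$ and
$P'$, there is $u\in U$ with
\[
  0\le\val(Q_P,b_u)\le\val(Q_{P'},b_u)-\eps/4\le2R-\eps/4 .
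\]
Let $\tau$ be the least multiple of $\eps/8$ that exceeds $\val(Q_P,b_u)$. Then
$0<\tau\le2R$, and $a:=b_u/\tau$ lies in $Q_P^\circ$. On the other hand, some
$y\in Q_{P'}$ satisfies $\ip ay\ge1+\eps/(8\tau)\ge1+\eps/(16R)$. As
$\|y\|\le R$, this implies
\[
  \dist(a,Q_{P'}^\circ)\ge2\eta,\qquad\text{where }\eta:=\eps/(32R^2).
\]
So the polynomial $G_a$ of Lemma~\ref{lemTest} has opposite signs at $z_P$ and
$z_{P'}$. At most $16R|U|/\eps$ points $a$ arise in this way, and each $G_a$ has
degree $Y^{O(1)}$. By Warren's theorem, the class has at most $(Y|U|)^{O(S)}$
members.

Multiplying the bounds on the numbers of groups, classes and members, we obtain
\[
  \log|\cP|=O\bigl(S\,(\log|U|+\log S+\log(2\rho/\Delta)+\log\log|\cP|)\bigr).
\]
If $s\le\log|\cP|$, then $\log S\le3+\log\log|\cP|$, and \eqref{eqMain} follows.
Otherwise \eqref{eqMain} holds with any $c_0\le1$.

For \eqref{eqMainH}, recall that
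$\dist(P,P')=\max_{\|u\|=1}|\val(P,u)-\val(P',u)|$ and that $\val(P,\cdot)$ is
$\rho$-Lipschitz. The unit sphere has a $\Delta/(4\rho)$-net $U$ with
$|U|\le(1+8\rho/\Delta)^d$. Apply \eqref{eqMain} to this net with $\Delta/2$ in
place of $\Delta$, and decrease $c_0$.
\end{proof}

\section{Applications}\label{secAppl}

The polytope $\conv(V)$ is a $d$-relaxation of $V$. The following corollary
therefore gives both lower bounds in Theorem~\ref{thmZeroOne}.

\begin{cor}\label{corZeroOne}
Let $b\ge d\ge2$, and let $V$ be a uniformly random subset of $\{0,1\}^d$. With
probability at least $1-2^{-2^{d-1}}$, the set $V$ is non-empty and no
$b$-relaxation of $V$ has a hyperbolic extended formulation of size at most
$c_02^d/(20b)$.
\end{cor}

\begin{proof}
For each non-empty $V$ that has such a relaxation, choose one and call it $P_V$.
Let $\cP$ be the resulting family. For $v\in\{0,1\}^d$, put
$u_v:=(2v-(1,\dots,1))/\sqrt d$. Every $x\in[0,1]^d$ satisfies
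$\ip{u_v}{v-x}=\|v-x\|_1/\sqrt d$. Hence $v\in V\setminus V'$ implies
\[
  \val(P_V,u_v)-\val(P_{V'},u_v)\ge2^{-b}/\sqrt d=:\Delta .
\]
In particular, the sets $P_V$ are distinct. If $|\cP|\ge2$, apply
\eqref{eqMain} with $\rho=\sqrt d$ and $U=\{u_v:v\in\{0,1\}^d\}$. Its
denominator is at most $2+2d+\log d+b\le5b$, so $\log|\cP|\le2^{d-2}$. Including
the empty set, at most $1+2^{2^{d-2}}\le2^{2^{d-1}}$ sets $V$ are exceptional.
\end{proof}

For integral polygons in the worst case, no hyperbolic formulation improves on
the list of edges by more than a constant factor.

\begin{cor}
For $n\ge3$, there is an $n$-gon with vertices in $[n^2]\times[n^4]$ all of
whose hyperbolic extended formulations have size $\Omega(n)$.
\end{cor}

\begin{proof}
We use the family from \cite[Cor.~9]{AKW}, which goes back to \cite{FRT}. It
consists of the polygons $\conv\{(t,t^2):t\in I\}$ with $I\subseteq[n^2]$ and
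$|I|=n$. They lie in $2n^4\ball^2$. If $t\in I\setminus I'$, then the function
$x_2-2tx_1+t^2$ vanishes at a vertex of the polygon of $I$ and is at least $1$
on the polygon of $I'$. So the Hausdorff distances are at least $1/(3n^2)$.
Since $n\log n\le\log\binom{n^2}n\le2n\log n$, the right side of
\eqref{eqMainH} is $\Omega(n)$.
\end{proof}

\section{Linear formulations of 0/1-polytopes and their relaxations}
\label{secUpper}

It remains to prove the upper bounds in Theorem~\ref{thmZeroOne}. We count an
equation as two inequalities. The formulation in \cite[Thm.~10]{AKW} has
$O(2^d/d)$ inequalities, but its projection map can have order $2^d$ non-zero
coefficients. This is avoided by using a decision diagram. The estimate on its
number of nodes is classical \cite{LL}.

\begin{thm}
Let $d\ge2$. Every non-empty 0/1-polytope in $\R^d$ has a linear extended
formulation with $O(2^d/d)$ non-zero coefficients, all equal to $\pm1$.
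\end{thm}

\begin{proof}
Let $V$ be the vertex set. For $w\in\{0,1\}^i$, put $V_w:=\{y:(w,y)\in V\}$.
Form a layered digraph whose nodes at level $i$ are the distinct non-empty sets
$V_w$ with $w\in\{0,1\}^i$. For $\beta\in\{0,1\}$, draw an arc with label
$\beta$ from $V_w$ to $V_{(w,\beta)}$ if the latter set is non-empty. The label
sequences of the paths from level $0$ to level $d$ are exactly the points of
$V$.

The non-negative unit flows from level $0$ to level $d$ are the convex
combinations of these paths. Map a flow to the point whose $i$-th coordinate is
the total flow on the arcs with label $1$ that enter level $i$. The image is
$\conv(V)$, and each arc variable occurs a bounded number of times.

Level $i$ has at most $\min\{2^i,2^{2^{d-i}}\}$ nodes, each with at most two
outgoing arcs. Put $j:=\lfloor\log(d/2)\rfloor$. The levels $i<d-j$ together
have at most $2^{d-j}\le4\cdot2^d/d$ nodes. The remaining levels have at most
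$(j+1)2^{d/2}=O(2^d/d)$ nodes.
\end{proof}

A relaxation with a small margin can store many bits in one coefficient. This
idea is known from neural networks \cite{BMM}. We read the bits by repeated
folding, as in the reflection relations of Kaibel \& Pashkovich \cite{KP}. The
weighted sum of tent maps that makes the folding exact appears in Yarotsky's
approximation of the parabola \cite{Yarotsky}.

\begin{thm}
Let $d\ge6$ and $d\le b\le2^{d/2}$. Every non-empty $V\subseteq\{0,1\}^d$ has a
$b$-relaxation with a linear extended formulation that has $O(2^d/b)$ non-zero
coefficients.
\end{thm}

\begin{proof}
Let $\ell=2^j$ be the largest power of two with $6\ell\le b$, and list
$\{0,1\}^j$ as $z_1,\dots,z_\ell$. We use non-negative variables $\alpha_w$ for
$w\in\{0,1\}^{d-j}$ and $\beta_i$ for $i\in[\ell]$, with
$\sum_w\alpha_w=\sum_i\beta_i=1$. The projection is
\[
  x=\Bigl(\sum_w\alpha_ww,\ \sum_i\beta_iz_i\Bigr)\in[0,1]^d .
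\]
This can be written with $O(2^{d-j}+\ell)$ coefficients. Indeed, introduce a
variable for each proper prefix of the strings $w$, equal to the sum of the
variables of its two extensions. A coordinate of $x$ is then the sum of the
variables of the prefixes of one length that end in $1$. Treat the strings $z_i$
in the same way.

Let $T(t):=\min\{2t,2-2t\}$. For each $w$, put $\tau_{\ell+1}(w):=1/2$ and, for
$i=\ell,\dots,1$,
\[
  \tau_i(w):=\begin{cases}1-\tau_{i+1}(w)/2&\text{if }(w,z_i)\in V,\\
  \tau_{i+1}(w)/2&\text{otherwise.}\end{cases}
\]
These numbers are multiples of $2^{-\ell-1}$ in $(0,1)$, and
$T(\tau_i(w))=\tau_{i+1}(w)$. We have $\tau_i(w)>1/2$ in the first case and
$\tau_i(w)\le1/2-2^{-\ell-1}$ in the second. Put
$\gamma(w):=\sum_{i=1}^\ell4^{-i}\tau_i(w)\in[0,1/3]$. We add variables
$g_1,\dots,g_\ell$ and the constraints
\begin{align*}
  g_1&=\sum_w\tau_1(w)\alpha_w, &
  g_{i+1}&\le T(g_i)\quad(i\in[\ell-1]),\\
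  \sum_{i=1}^\ell4^{-i}g_i&\ge\sum_w\gamma(w)\alpha_w, &
  g_i&\ge\beta_i/2\quad(i\in[\ell]).
\end{align*}
The system is linear and has $O(2^d/\ell+\ell)=O(2^d/b)$ non-zero coefficients.
Let $P$ be its projection. Each $(w,z_i)\in V$ lies in $P$: take
$\alpha_w=\beta_i=1$ and $g_l=\tau_l(w)$ for all $l$.

Now consider a feasible solution whose projection has $\ell_1$-distance $\delta$
from a point $(w,z_i)\notin V$. On the cube, the $\ell_1$-distance to a vertex
is an affine function that is at least $1$ at the other vertices. Hence
$\alpha_w,\beta_i\ge1-\delta$. It follows that
\[
  |g_1-\tau_1(w)|\le\delta\qquad\text{and}\qquad
  \sum_l4^{-l}g_l\ge\gamma(w)-\delta/3 .
\]
Define $F_l(t):=\sum_{m=l}^\ell4^{-m}T^{m-l}(t)$, where $T^{m-l}$ denotes an
iterate. The slopes of $F_l$ have the form
$4^{-l}(1\pm2^{-1}\pm\dots\pm2^{-(\ell-l)})$, so they lie in $[4^{-\ell},1/2]$.
For $l<\ell$, put $\delta_l:=T(g_l)-g_{l+1}\ge0$. Then
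\[
  F_l(g_l)-4^{-l}g_l-F_{l+1}(g_{l+1})
  =F_{l+1}(T(g_l))-F_{l+1}(g_{l+1})\ge4^{-\ell}\delta_l .
\]
Summing these inequalities and using $F_1(\tau_1(w))=\gamma(w)$, we get
\[
  4^{-\ell}\sum_{l<\ell}\delta_l\le F_1(g_1)-\sum_{l=1}^\ell4^{-l}g_l
  \le\delta/2+\delta/3\le\delta .
\]
Since $|g_{l+1}-\tau_{l+1}(w)|\le2|g_l-\tau_l(w)|+\delta_l$, this yields
\[
  |g_i-\tau_i(w)|\le2^{\ell-1}(1+4^\ell)\delta\le8^\ell\delta .
\]
On the other hand, $g_i\ge(1-\delta)/2$ gives
$g_i-\tau_i(w)\ge2^{-\ell-1}-\delta/2$. Therefore
$\delta\ge2^{-4\ell-2}\ge2^{-b}$, and $P$ is a $b$-relaxation of $V$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Anderson} R.~F.~V. Anderson, \emph{The Weyl functional calculus},
J. Funct. Anal. \textbf{4} (1969), 240--267.
\bibitem{AKW} G.~Averkov, V.~Kaibel, and S.~Weltge, \emph{Maximum semidefinite
and linear extension complexity of families of polytopes}, arXiv:1605.08538.
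\bibitem{BMM} P.~L. Bartlett, V.~Maiorov, and R.~Meir, \emph{Almost linear
VC-dimension bounds for piecewise polynomial networks}, Neural Comput.
\textbf{10} (1998), 2159--2173.
\bibitem{Barvinok} A.~Barvinok, \emph{A course in convexity}, Amer. Math. Soc.,
2002.
\bibitem{BGLS} H.~H. Bauschke, O.~G\"uler, A.~S. Lewis, and H.~S. Sendov,
\emph{Hyperbolic polynomials and convex analysis}, Canad. J. Math. \textbf{53}
(2001), 470--488.
\bibitem{BHKL} A.~E. Black, C.~Hertrich, S.~Kober, and G.~Loho, \emph{Two linear
programs are better than one}, arXiv:2610.15909.
\bibitem{BDP} J.~Bri\"et, D.~Dadush, and S.~Pokutta, \emph{On the existence of
0/1 polytopes with high semidefinite extension complexity}, Math. Program.
\textbf{153} (2015), 179--199.
\bibitem{FRT} S.~Fiorini, T.~Rothvo{\ss}, and H.~R. Tiwary, \emph{Extended
formulations for polygons}, Discrete Comput. Geom. \textbf{48} (2012), 658--668.
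\bibitem{Garding} L.~G{\aa}rding, \emph{An inequality for hyperbolic
polynomials}, J. Math. Mech. \textbf{8} (1959), 957--965.
\bibitem{Hrubes} P.~Hrube\v{s}, \emph{On the complexity of computing a random
Boolean function over the reals}, Theory Comput. \textbf{16} (2020), 1--12.
\bibitem{HT} P.~Hrube\v{s} and N.~Talebanfard, \emph{On the extension complexity
of polytopes separating subsets of the Boolean cube}, arXiv:2105.11996.
\bibitem{KP} V.~Kaibel and K.~Pashkovich, \emph{Constructing extended
formulations from reflection relations}, Proc. IPCO 2011.
\bibitem{LL} H.-T. Liaw and C.-S. Lin, \emph{On the OBDD-representation of
general Boolean functions}, IEEE Trans. Comput. \textbf{41} (1992), 661--664.
\bibitem{Malod} G.~Malod, \emph{Polyn\^omes et coefficients}, Ph.D. thesis,
Universit\'e Claude Bernard Lyon~1, 2003.
\bibitem{OpenAI} OpenAI, \emph{Hyperbolicity cones without semidefinite lifts},
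preprint, 2026, github.com/openai/math.
\bibitem{RRSW} P.~Raghavendra, N.~Ryder, N.~Srivastava, and B.~Weitz,
\emph{Exponential lower bounds on spectrahedral representations of hyperbolicity
cones}, Proc. SODA 2019.
\bibitem{Renegar} J.~Renegar, \emph{Hyperbolic programs, and their derivative
relaxations}, Found. Comput. Math. \textbf{6} (2006), 59--79.
\bibitem{Rothvoss} T.~Rothvo{\ss}, \emph{Some 0/1 polytopes need exponential
size extended formulations}, Math. Program. \textbf{142} (2013), 255--268.
\bibitem{Strassen} V.~Strassen, \emph{Vermeidung von Divisionen}, J. Reine
Angew. Math. \textbf{264} (1973), 184--202.
\bibitem{Warren} H.~E. Warren, \emph{Lower bounds for approximation by nonlinear
manifolds}, Trans. Amer. Math. Soc. \textbf{133} (1968), 167--178.
\bibitem{Yarotsky} D.~Yarotsky, \emph{Error bounds for approximations with deep
ReLU networks}, Neural Networks \textbf{94} (2017), 103--114.
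\end{thebibliography}

\end{document}
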